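\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\setcitestyle{square}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\di}[1]{\langle #1\rangle}
\title{Estimation of the entire dose-response relationship at the parametric rate from three randomized doses using exposure data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best dose of a drug need not be among those tested in a dose finding trial. Prediction at an untested dose from exposure data usually relies on a parametric exposure-response model, because the exposure-response relationship is confounded and the randomized dose, as an instrumental variable, takes only a few values. We show that no parametric form is needed. Suppose that the dose-exposure model is separable, and that the response is an unknown smooth function of exposure and of an unobserved scalar, in which it is monotone. Then three doses suffice to estimate the whole mean dose-response curve inside the tested range, and the optimal dose, at the rate $n^{-1/2}$ with a normal limit. This is possible if and only if the spacing of the doses satisfies a Diophantine condition. Under the usual power model with integer doses, the condition fails exactly when the doses lie in a geometric progression. Responder rates need one more dose. For them, every three-dose design misses the parametric rate at almost every target dose, while almost every four-dose design attains it. Explicit weights are also given for log-normal exposure and additive mean response.
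\end{abstract}

\section{Introduction}
A dose finding trial randomizes subjects to a few doses, but its purpose is to choose from a continuum. Exposure data appear to fill the gaps, since subjects given the same dose reach different exposures. However, the factors that determine a subject's exposure may also affect the response. Combining a dose-exposure (DE) model with a directly fitted exposure-response (ER) model therefore gives a biased dose-response (DR) curve.

\citet{wzt1} use the residual of a separable DE model as a control variable (CV) in an ANCOVA adjustment. They leave the ER model unspecified, and for this reason restrict estimation to the tested doses. In \citet{wzt2}, other doses are reached through linear, probit or logistic ER models. These papers leave open whether one can have both a nonparametric ER model and accurate prediction at untested doses.

We answer this question for an ER model that is monotone in one unobserved scalar and otherwise restricted only by regularity conditions. Our main result is that three doses give the entire mean DR curve and the optimal dose at the rate $n^{-1/2}$, the rate of a group mean at a tested dose. We characterize the designs for which this holds, and show that all other designs admit no polynomial rate. For example, with dose-proportional exposure, doses of 1, 2 and 3 units give the parametric rate, whereas $1,2,4,\ldots,2^m$ units do not identify the curve for any $m$.

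The answer changes when the endpoint is the probability that the response crosses a threshold. We find a series, depending only on the design and the target dose, whose convergence decides whether the parametric rate is possible. It shows that four doses are needed. With three doses whose spacing is badly approximable by rationals, the exact rate at almost every target dose is $(\log n/n)^{1/2}$.

The identification idea behind these results is due to \citet{df}. Our contribution is the theory of estimation. To our knowledge, earlier $\sqrt n$ results for such curves need either a continuous instrumental variable (IV) or a known functional form in the exposure.

Section 2 gives the models and reviews related work. Section 3 constructs the estimators, and Section 4 states their properties and the lower bounds. Section 5 quantifies the ambiguity left by geometric designs, and Section 6 discusses limitations. All proofs are in the Appendix.

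\section{Models for untested doses and relevant work}

\subsection{A triangular model with a separable DE relationship}
We observe $n$ independent copies of dose, exposure and response $(D,C,Y)$, where $P(D=d_k)=\rho_k>0$ for $d_1<\cdots<d_K$, and
\begin{equation}
 Y=g(C,\epsilon),\qquad C=h(D,\gamma)+V. \label{model}
\end{equation}
Confounding is represented by dependence between $V$ and $\epsilon$. The response under any dose $d$ is $Y(d)=g(a+V,\epsilon)$, where throughout $a=h(d,\gamma)$. The targets are
\[
 \mu(d)=E(Y(d)),\qquad F(d)=P(Y(d)\le y),
\]
the latter being the responder rate for a fixed threshold $y$.

{\bf Assumption 1:} $(V,\epsilon)\perp D$. The function $h$ is known and infinitely differentiable, with $h(d_1,\cdot)=0$. The true $\gamma$ is interior to a compact set on which $\gamma\mapsto(h(d_k,\gamma))_k$ is one-to-one with a Jacobian of full column rank. The shifts $a_k=h(d_k,\gamma)$ satisfy $0=a_1<\cdots<a_K$.

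To simplify notation, we choose the unit of $C$ so that the true $a_K$ is 1. The main example is the power model, in which $C$ is log exposure and $h(d,\gamma)=\gamma\log(d/d_1)$. In this model
\begin{equation}
 a_k=\log(d_k/d_1)/\log(d_K/d_1) \label{power}
\end{equation}
is fixed by the design.

{\bf Assumption 2:} For each $c$, $g(c,\cdot)$ maps $[0,1]$ onto itself with $\partial_e g(c,e)>0$. The pair $(V,\epsilon)$ has density $\omega(v,e)=p(v)\phi(e|v)$ on $\R\times[0,1]$, with $\phi>0$. For an integer $s\ge2$, $g$ is of class $C^{s+1}$, and $p$ and $\phi$ are of class $C^s$.

{\bf Assumption 3:} The set $\{p>0\}$ is a bounded interval $(v_-,v_+)$ of length greater than 1.

The functions $g,p,\phi$ are all unknown. Assumption 3 says that the exposure ranges at the lowest and highest doses overlap. We write $u(c,\cdot)$ for the inverse of $g(c,\cdot)$ and $\Phi(\cdot|v)$ for the CDF of $\phi(\cdot|v)$. The ER model enters the data and the targets only through the conditional CDFs $\Phi(u(c,\cdot)|v)$. Hence it is enough that a subject's rank has the same distribution given $V$ at all exposures. Some restriction of this kind is necessary, since an unrestricted ER model can be changed freely off the lines $c=v+a_k$.

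We estimate $\mu$ on a compact interval $\cD$ of doses on which $a$ is nonconstant and lies in $(0,1)$.

\subsection{Discrete IV and the spacing of doses}
The CV approach of \citet{in} needs a support condition that a discrete IV cannot meet, and the series theory of \citet{npv} uses continuous variation in the IV. With a scalar unobservable, \citet{t15} and \citet{df} obtained identification from a discrete IV. In a separable DE model the exposure distributions do not cross. For this situation, \citet{df} showed that three IV values identify $g$ under an irrationality condition. Their argument links exposures through arbitrarily long chains of quantile matchings and then uses continuity. Sampling errors accumulate along the chains, so the argument gives no rate. \citet{t17} obtained $\sqrt n$ inference for parametric $g$, and \citet{ns} treated random coefficients on known functions of the exposure.

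Let $\di{x}$ be the distance from $x$ to the nearest integer, and define
\[
 \Delta_j=\max_k\di{ja_k},\qquad z_j(x)=\exp(2\pi\mathrm{i}jx),\qquad j\in\mathbb Z.
\]
If $\Delta_j$ is small, an ER component $z_j(C)$ is hard to distinguish from a confounding component $z_j(V)$. We call the design {\it Diophantine with exponent $\tau>0$} if
\begin{equation}
 \inf_{j\ge1}j^{\tau}\Delta_j>0, \label{dioph}
\end{equation}
and a {\it lattice} design if all $a_k$ are rational. Every two-dose design is a lattice design. By the Borel--Cantelli lemma, almost every design with $K\ge3$ satisfies \eqref{dioph} for each $\tau>1/(K-2)$.

For given positive rationals $x_1,x_2$, there is a finite $\tau$ such that every nonzero number $m_1\log x_1+m_2\log x_2$ with integers $|m_i|\le m$, $m\ge2$, has modulus at least $m^{-\tau}$ \citep[Theorem 3.1]{baker}. Apply this to \eqref{power} with doses that are integer multiples of a common unit. Such a design is Diophantine unless all doses belong to one geometric progression, in which case it is a lattice design.

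Solving difference equations under \eqref{dioph} by Fourier series is classical in dynamics \citep{herman}. In statistics, the same small divisors govern boxcar deconvolution \citep{jr,dp,ps}.

\subsection{Adjustment by mean-zero terms}
ANCOVA estimators add to a group mean a term that has mean zero by randomization \citep{ztd}. We use such a term to remove the error of a nonparametric fit. Its construction follows regularized balancing \citep{hw,bkmnsu} with cross-fitting \citep{dml}. Only some functionals of an ill-posed problem allow $\sqrt n$ estimation \citep{st}, and the main task is to determine whether $\mu$ and $F$ are among them.

\section{An adjustment for two control variables}
Both $V$ and $\epsilon$ are independent of $D$, so both act as baseline covariates once they are recovered. Let $K\ge3$. Let $b(x)=x$ for the target $\psi=\mu$, and $b(x)=1\{x\le y\}$ for the target $\psi=F(d)$.

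Take $\eta>0$ so small that $a_2$ and the target shifts $a$ lie in $(3\eta,1-3\eta)$, and that $I=[v_-+2\eta,v_+-2\eta]$ has length greater than 1 with $p$ nonconstant on it. Put
\[
 I'=[v_-+\eta,v_+-\eta],\qquad \cC=I'+[0,1],\qquad \cC_2=a_2+[v_--\eta,v_++\eta].
\]
Unless stated otherwise, $C^m$ norms are taken over $[v_--1,v_++2]\times[0,1]$. Fix $c_0\in I$ and relabel $\epsilon$ so that $g(c_0,e)=e$, which preserves Assumption 2. Let $\cG$ be the set of $\tilde g$ with
\[
 \tilde g(c,0)=0,\quad \tilde g(c,1)=1,\quad \tilde g(c_0,e)=e,\quad \partial_e\tilde g\ge1/B,\quad \|\tilde g\|_{C^{s+1}}\le B,
\]
where $B$ is so large that $g$ satisfies both inequalities strictly. We treat these intervals, $s$ and $B$ as fixed tuning constants. The same choices work for all nearby models.

Let $f_k$ be the density of $(C,Y)$ at dose $d_k$, and $f=(f_k)_k$. For a candidate $\tilde\theta=(\tilde\gamma,\tilde g)$, the residuals $(C-\tilde a_k,\tilde u(C,Y))$ in group $k$ have density
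\begin{equation}
 \omega_k(v,e)=f_k\big(v+\tilde a_k,\tilde g(v+\tilde a_k,e)\big)\,\partial_e\tilde g(v+\tilde a_k,e). \label{omk}
\end{equation}
Their imbalance, and the g-computation formula based on group 2, are
\begin{align*}
 M(\tilde\theta,f)&=(\omega_k-\omega_1)_{k=2}^K\in\cL=L^2(I\times[0,1])^{K-1},\\
 \Psi(\tilde\theta,f)&=\int_{\cC_2}\int_0^1 b\big(\tilde g(c-\tilde a_2+\tilde a,e)\big)f_2\big(c,\tilde g(c,e)\big)\,\partial_e\tilde g(c,e)\,de\,dc .
\end{align*}
At the true $\theta=(\gamma,g)$ we have $M=0$ and $\Psi=\psi$.

Let $\cH$ be the Hilbert space of directions $\xi=(\dot\gamma,\dot g)$, where $\dot g$ belongs to the Sobolev space $H^8(\cC\times[0,1])$ and vanishes at $e=0,1$. Let $\cE=H^3(\cD)$ for the curve $\mu$, and $\cE=\R$ for $F(d)$. Denote by $A:\cH\to\cL$ and $\ell:\cH\to\cE$ the derivatives of $M$ and $\Psi$ in $\tilde\theta$ at $(\theta,f)$.

We split the sample into halves and proceed as follows.
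\begin{enumerate}
 \item On the first half, fit the DE model with an intercept by least squares to obtain $\hat\gamma$. Compute boundary-corrected kernel or wavelet estimates $\hat f_k$ of order $s$, at resolution $(\log n/n)^{1/(2s+2)}$.
 \item Using $\hat\gamma$ and $\hat f$ in \eqref{omk}, choose $\hat g\in\cG$ to minimize $\max_k\sup_{I'\times[0,1]}|\omega_k-\omega_1|$ to within $1/n$. Put $\hat\theta=(\hat\gamma,\hat g)$.
 \item With $\hat A,\hat\ell$ the derivatives at $(\hat\theta,\hat f)$, compute the ridge solution
 \[
  \hat W=\hat\ell\hat A^*(\hat A\hat A^*+n^{-1/2})^{-1}:\cL\to\cE .
 \]
 Let $\hat W_k(v,e)$, $k\ge2$, be its integral kernels, extended by zero for $v\notin I$. Put $\hat W_1=-\sum_{k\ge2}\hat W_k$.
 \item Let $S_k$ be the $n_k$ subjects of the second half with dose $d_k$. For $i\in S_k$, calculate $\hat V_i=C_i-\hat a_k$, $\hat\epsilon_i=\hat u(C_i,Y_i)$ and
 \[
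  \hat\varphi_i=1\{k=2\}\,b\big(\hat g(\hat V_i+h(d,\hat\gamma),\hat\epsilon_i)\big)-\hat W_k(\hat V_i,\hat\epsilon_i).
 \]
 Form $\sum_k n_k^{-1}\sum_{i\in S_k}\hat\varphi_i$.
 \item Exchange the halves and average the two results. This gives $\hat\psi$, that is, $\hat\mu$ or $\hat F(d)$.
\end{enumerate}

The mechanism is easiest to see when the mean response is additive:
\begin{equation}
 E(g(c,\epsilon)|V=v)=g_1(c)+g_2(v). \label{add}
\end{equation}
Suppose that functions $w_k$ satisfy
\begin{equation}
 \sum_k w_k(v)=p(v),\qquad \sum_k w_k(c-a_k)=p(c-a). \label{bal}
\end{equation}
Then weighting group $k$ by $w_k(V)/p(V)$ reproduces both the distribution of the CV and the distribution of exposure at the untested dose. Hence
\begin{equation}
 \sum_k n_k^{-1}\sum_{i\in S_k}Y_i\,w_k(V_i)/p(V_i) \label{wm}
\end{equation}
is unbiased for $\mu(d)$ whatever $g_1$ and $g_2$ are. Here $S_k$ is the whole of group $k$, as no splitting is needed.

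The weights can be written down. Take $\chi\ge0$, smooth and compactly supported, with $\sum_{m\in\mathbb Z}\chi(v+m)=1$. Put $P_j=(z_j(-a)-1)\int p(v)z_j(-v)\,dv$, and define
\begin{align}
 w_k(v)&=\chi(v)\sum_{j:\Delta_j>0}\frac{P_j\,(z_j(a_k)-1)}{\sum_l|z_j(a_l)-1|^2}\,z_j(v),\qquad 1<k<K,\nonumber\\
 Q(v)&=\chi(v)\sum_{j:\Delta_j=0}P_jz_j(v),\nonumber\\
 R(c)&=p(c-a)-p(c)-Q(c)-\sum_{1<k<K}\{w_k(c-a_k)-w_k(c)\},\nonumber\\
 w_K(v)&=\sum_{m\ge1}R(v+m),\qquad w_1=p-\sum_{k>1}w_k. \label{weights}
\end{align}
The decay of $P_j$, which comes from the smooth variation of exposure between subjects, offsets the small denominators. For a Diophantine design $Q=0$, and \eqref{bal} holds for sufficiently smooth $p$.

\section{Asymptotic properties \label{asymp}}
A {\it neighborhood} consists of all models satisfying Assumptions 1--3 with the true $\gamma,v_-,v_+$ whose $(g,p,\phi)$ lie within a fixed distance of the truth in $C^{s+1}\times C^s\times C^s$. A rate $r_n$ is {\it attainable} on it if some estimator has error $O_P(r_n)$ uniformly over it. For $\mu$, the error is the supremum over $\cD$. The estimators of Section 3 estimate $\gamma$, while the lower bounds hold even if $\gamma$ is known.

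The first proposition is the main result.

{\bf Proposition 1:} Under Assumptions 1--3, we have the following.
\begin{enumerate}
 \item Suppose that the design is Diophantine with exponent $\tau$, and $s>2\tau+20$. Then $\sqrt n(\hat\mu-\mu)$ converges in distribution in $C^2(\cD)$ to a centered Gaussian process $Z$. Its covariance is consistently estimated by the sum over $k$ of $\rho_k^{-1}$ times the sample covariance of $\hat\varphi_i$ in group $k$. The rate $n^{-1/2}$ holds uniformly on a neighborhood.
 \item Suppose also that $\mu$ has a unique maximizer $d^*$ on $\cD$, which is interior and has $\mu''(d^*)<0$. Then any maximizer $\hat d$ of $\hat\mu$ satisfies $\sqrt n(\hat d-d^*)\to -Z'(d^*)/\mu''(d^*)$ in distribution.
 \item Suppose that the design is not Diophantine for any exponent. Then, whatever $s$ is, no rate $n^{-\kappa}$ with $\kappa>0$ is attainable for $\mu$ on any neighborhood. For a lattice design, every neighborhood contains two models with the same distribution of the data and different curves $\mu$.
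\end{enumerate}

Part 2 applies equally to $\mu$ minus a known smooth cost of the dose. For responder rates, define
\[
 \Sigma_J(a)=\sum_{j=1}^J\frac{\di{ja}^2}{j^2\Delta_j^2},\qquad 1\le J\le\infty,
\]
with $0/0=0$ and $x/0=\infty$ for $x>0$.

{\bf Proposition 2:} Let Assumptions 1--3 hold, and let $a,y\in(0,1)$. Suppose that exposure has an effect at the threshold: $\partial_cu(c,y)\ne0$ for $c\in[v_-,v_++1]$.
\begin{enumerate}
 \item If the design is Diophantine with exponent $\tau$, $s>2\tau+20$ and $\Sigma_\infty(a)<\infty$, then $\sqrt n(\hat F(d)-F(d))$ has a centered normal limit. The variance estimate and the uniform rate are as in Proposition 1.
 \item If $\Sigma_\infty(a)=\infty$, then the rate $n^{-1/2}$ is not attainable for $F(d)$ on any neighborhood, whatever $s$ is.
 \item For every design with $K\le3$, $\Sigma_\infty(a)=\infty$ for almost every $a$. If \eqref{dioph} holds with some $\tau<1$, as it does for almost every design with $K\ge4$, then $\Sigma_\infty(a)<\infty$ for every $a$.
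 \item Let $K=3$, let \eqref{dioph} hold with $\tau=1$, and let $s>22$. For almost every $a$, $\hat F(d)$ attains the rate $(\log n/n)^{1/2}$ on a neighborhood, and no rate of smaller order is attainable on any neighborhood.
\end{enumerate}

An example for part 4 is $a_2=(\sqrt5-1)/2$. A four-dose design with $\tau=1/2$ is $(a_2,a_3)=(2^{1/3}-1,4^{1/3}-1)$, because $1,a_2,a_3$ form a basis of a real cubic field \citep[Chapter II]{schmidt}.

The upper bounds are proved in three steps.
\begin{enumerate}
 \item Approximate balance of the residuals forces $\hat\theta-\theta=o_P(n^{-1/4})$.
 \item The adjustment removes the remaining error if $\ell$ is bounded by a multiple of $A$.
 \item This bound holds for the mean. For the responder rate, it holds with a constant of order $(1+\Sigma_\infty(a))^{1/2}$.
\end{enumerate}
The lower bounds move a periodic function from the ER relationship into the confounding.

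The last result drops Assumptions 2 and 3. It allows binary responses, discontinuous ER relationships and doses outside the tested range.

{\bf Proposition 3:} Let Assumption 1 hold with the power model, and let $V\sim N(\nu,\sigma^2)$. Suppose that $Y$ is bounded and that \eqref{add} holds with bounded measurable $g_1,g_2$. Let $\hat\mu^w(d)$ be \eqref{wm} with the weights \eqref{weights} and moment estimates of $\gamma,\nu,\sigma$. For a Diophantine or lattice design and any $d>0$, $\sqrt n(\hat\mu^w(d)-\mu(d)-\beta)$ has a centered normal limit. Here $\beta=0$ for a Diophantine design, while for a lattice design
\begin{equation}
 |\beta|\le4\sup|g_1|\sum_{j\ge1:\ \Delta_j=0}\exp(-2\pi^2\sigma^2j^2). \label{bias}
\end{equation}

\section{A numerical example}
Geometric designs are common, so the size of the ambiguity they leave is of interest. Consider Proposition 3 with dose-proportional exposure, standard deviation $\sigma_0$ of log exposure, and ratio $\varrho$ between successive doses. The factor multiplying $\sup|g_1|$ in \eqref{bias} is
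\[
 4\sum_{m\ge1}\exp\{-2\pi^2m^2\sigma_0^2/(\log\varrho)^2\},
\]
which does not depend on the number of doses. Table \ref{tab} gives some values.

\begin{table}[ht]
\centering
\caption{Bound on the asymptotic bias, relative to $\sup|g_1|$. \label{tab}}
\begin{tabular}{lrr}
\hline
Doses & $\sigma_0=0.3$ & $\sigma_0=0.5$\\
\hline
$1,2,4,\ldots$ & 0.099 & 0.00014\\
$1,3,9,\ldots$ & 0.93 & 0.067\\
$1,2,3$ & 0 & 0\\
\hline
\end{tabular}
\end{table}

The leading exponential cannot be improved. Add to $g_1$ a cosine of unit amplitude and period $\log\varrho$ in log exposure, with a peak at the mean of $V$, and subtract it from $g_2$. The data are unchanged, but midway between two log doses $\mu$ changes by $2\exp\{-2\pi^2\sigma_0^2/(\log\varrho)^2\}$. Thus the ambiguity is negligible when exposure varies widely relative to the dose step, and substantial otherwise.

\section{Discussion}
Exposure data can do more than reduce variance at the tested doses. With a separable DE model and a scalar unobservable in the ER model, they give the mean response at untested doses at the parametric rate, despite unobserved confounding. Three doses are needed for the mean and four for responder rates, and their spacing matters as well as their number.

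This requires more than the adjustment of \citet{wzt1}. In particular, model \eqref{model} excludes a direct effect of dose, which their approach allows. An unrestricted direct effect could not be learned at an untested dose.

The results are asymptotic, and we have not studied finite sample performance. The formula \eqref{weights} shows that the weights can be large near a coarse lattice design. We have not optimized the smoothness requirement, and we do not claim semiparametric efficiency. For integer doses the exponent from Baker's theorem may be large. It suffices for Proposition 1 with smooth enough models, but it does not establish $\tau<1$ for a given set of four integer doses.

\begin{thebibliography}{21}

\bibitem[Baker(1975)]{baker}
A. Baker. \emph{Transcendental Number Theory}. Cambridge University Press, 1975.

\bibitem[Bennett et~al.(2022)]{bkmnsu}
A. Bennett, N. Kallus, X. Mao, W. Newey, V. Syrgkanis and M. Uehara. Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291, 2022.

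\bibitem[Chernozhukov et~al.(2018)]{dml}
V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[De~Canditiis and Pensky(2006)]{dp}
D. De Canditiis and M. Pensky. Simultaneous wavelet deconvolution in periodic setting. \emph{Scandinavian Journal of Statistics}, 33:293--306, 2006.

\bibitem[D'Haultf{\oe}uille and F{\'e}vrier(2015)]{df}
X. D'Haultf{\oe}uille and P. F{\'e}vrier. Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica}, 83:1199--1210, 2015.

\bibitem[Gin{\'e} and Nickl(2016)]{gn}
E. Gin{\'e} and R. Nickl. \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press, 2016.

\bibitem[Herman(1979)]{herman}
M. R. Herman. Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations. \emph{Publications Math\'ematiques de l'IH\'ES}, 49:5--233, 1979.

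\bibitem[Hirshberg and Wager(2021)]{hw}
D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. \emph{Annals of Statistics}, 49:3206--3227, 2021.

\bibitem[Imbens and Newey(2009)]{in}
G. W. Imbens and W. K. Newey. Identification and estimation of triangular simultaneous equations models without additivity. \emph{Econometrica}, 77:1481--1512, 2009.

\bibitem[Johnstone and Raimondo(2004)]{jr}
I. M. Johnstone and M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. \emph{Annals of Statistics}, 32:1781--1804, 2004.

\bibitem[Kuipers and Niederreiter(1974)]{kn}
L. Kuipers and H. Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.

\bibitem[Newey et~al.(1999)]{npv}
W. K. Newey, J. L. Powell and F. Vella. Nonparametric estimation of triangular simultaneous equations models. \emph{Econometrica}, 67:565--603, 1999.

\bibitem[Newey and Stouli(2018)]{ns}
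W. K. Newey and S. Stouli. Identification of treatment effects under limited exogenous variation. arXiv:1811.09837, first version 2018.

\bibitem[Pensky and Sapatinas(2011)]{ps}
M. Pensky and T. Sapatinas. Multichannel boxcar deconvolution with growing number of channels. \emph{Electronic Journal of Statistics}, 5:53--82, 2011.

\bibitem[Schmidt(1980)]{schmidt}
W. M. Schmidt. \emph{Diophantine Approximation}. Lecture Notes in Mathematics 785. Springer, 1980.

\bibitem[Severini and Tripathi(2012)]{st}
T. A. Severini and G. Tripathi. Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics}, 170:491--498, 2012.

\bibitem[Torgovitsky(2015)]{t15}
A. Torgovitsky. Identification of nonseparable models using instruments with small support. \emph{Econometrica}, 83:1185--1197, 2015.

\bibitem[Torgovitsky(2017)]{t17}
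A. Torgovitsky. Minimum distance from independence estimation of nonseparable instrumental variables models. \emph{Journal of Econometrics}, 199:35--48, 2017.

\bibitem[Wang et~al.(2025a)]{wzt1}
J. Wang, Z. Zhang and R. Tiwari. Robust estimation of causal dose-response relationship using exposure data with dose as an instrumental variable. arXiv:2508.04215, 2025.

\bibitem[Wang et~al.(2025b)]{wzt2}
J. Wang, Z. Zhang and R. Tiwari. The benefit of dose-exposure-response modeling in the estimation of dose-response relationship and dose optimization: some theoretical and simulation evidence. arXiv:2508.04186, 2025.

\bibitem[Zhang et~al.(2008)]{ztd}
M. Zhang, A. A. Tsiatis and M. Davidian. Improving efficiency of inferences in randomized clinical trials using auxiliary covariates. \emph{Biometrics}, 64:707--715, 2008.

\end{thebibliography}

\section{Appendix}
We prove the results of Section \ref{asymp}. The notation $\lesssim$ hides constants that do not depend on $n$, $j$, $J$ or the direction $\xi$. These constants, and all $O_P$ bounds, are uniform on a sufficiently small neighborhood. We often use $4\di{jx}\le|z_j(x)-1|\le2\pi\di{jx}$. In Sections \ref{spilot}--\ref{sweights}, the design is Diophantine and $s>2\tau+20$.

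\subsection{Periodic approximation}
Since $|I|>1$, we can take the function $\chi$ of Section 3 to be supported inside $I$.

{\bf Lemma 1:} Let $t$ be a square integrable function on $I+[0,1]$ with values in a Hilbert space, and put
\[
 N^2=\sum_k\int_I\|t(v+a_k)-t(v)\|^2dv .
\]
Let $\bar t(c)=\sum_m\chi(c+m)t(c+m)$, with Fourier series $\sum_jt_jz_j(c)$. Then
\[
 \int_{I+[0,1]}\|t-\bar t\|^2dc+\sum_j\Delta_j^2\|t_j\|^2\lesssim N^2.
\]
The same holds with $I'$ in place of $I$.

{\it Proof.} We have $t(c)-\bar t(c)=\sum_m\chi(c+m)\{t(c)-t(c+m)\}$. For $c\in I+[0,1]$ and $c+m\in I$, the difference in braces is a sum of boundedly many terms $\pm\{t(v+1)-t(v)\}$ with $v\in I\cap(c+\mathbb Z)$. Since $a_K=1$, this bounds the integral. The triangle inequality then gives $\int_I\|\bar t(v+a_k)-\bar t(v)\|^2dv\lesssim N^2$ for each $k$. As $I$ contains a full period, Parseval's identity bounds the sum. \hfill$\square$

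\subsection{The preliminary estimate \label{spilot}}
{\bf Lemma 2:} $\delta:=\|\hat\theta-\theta\|_{\cH}+\max_k\|\hat f_k-f_k\|_{C^2}=o_P(n^{-1/4})$.

{\it Proof.} The densities
\begin{equation}
 f_k(c,x)=\omega(c-a_k,u(c,x))\,\partial_xu(c,x) \label{fk}
\end{equation}
are bounded in $C^s$. Over such a class, the standard supremum norm rate in two dimensions for derivatives of order $m\le2$ is $(\log n/n)^{(s-m)/(2s+2)}$; see \citet[Chapter 5]{gn}. This is $o(n^{-1/4})$. Let $\delta_0$ be the rate for $m=0$. Assumption 1 gives $\hat\gamma-\gamma=O_P(n^{-1/2})$.

Replacing $(\hat\gamma,\hat f)$ by $(\gamma,f)$ changes the criterion in Step 2 by $O_P(\delta_0)$, uniformly on $\cG$. After this replacement the criterion vanishes at $g$, so it is $O_P(\delta_0)$ at $\hat g$. Put $U(c,e)=u(c,\hat g(c,e))$. By \eqref{omk} and \eqref{fk}, at $(\gamma,\hat g,f)$ we have
\begin{equation}
 \int_0^e\omega_k(v,e')\,de'=p(v)\,\Phi(U(v+a_k,e)|v). \label{cdf}
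\end{equation}
Since $\omega$ is bounded below on $I'\times[0,1]$, it follows that
\[
 \max_k\sup_{I'\times[0,1]}|U(v+a_k,e)-U(v,e)|=O_P(\delta_0).
\]

Apply Lemma 1 on $I'$ to $t=U(\cdot,e)$, which is bounded in $C^s$ uniformly in $e$. By \eqref{dioph},
\[
 \sum_{j\ne0}|t_j|^2\lesssim J^{2\tau}O_P(\delta_0^2)+J^{-2s}.
\]
Taking $J$ of order $\delta_0^{-1/(s+\tau)}$ gives $\|t-t_0\|_{L^2(\cC)}=O_P(\delta_0^{s/(s+\tau)})$, uniformly in $e$.

We now use the interpolation inequality $\|x\|_{H^m}\lesssim\|x\|_{L^2}^{1-m/s}\|x\|_{H^s}^{m/s}$ twice. With $m=1$, it shows that the oscillation of $U(\cdot,e)$ on $\cC$ is $O_P(\delta_0^{(s-1)/(s+\tau)})$. As $U(c_0,e)=e$ and $\hat g(c,e)=g(c,U(c,e))$, the same bound holds for $\sup|\hat g-g|$ on $\cC\times[0,1]$. With $m=8$, it then gives $\|\hat g-g\|_{H^8}=O_P((\log n/n)^\kappa)$, where
\[
 \kappa=\frac{s}{2s+2}\cdot\frac{s-1}{s+\tau}\cdot\frac{s-8}{s}\ \ge\ \frac12\Big(1-\frac{\tau+10}{s}\Big)>\frac14 .
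\]
This proves the lemma. \hfill$\square$

\subsection{The adjusted estimator}
We first record a Taylor bound. The space $H^8(\cC\times[0,1])$ embeds in $C^6$. Consider $M$ and $\Psi$ on a small $\cH$-ball around $\theta$, on which $\partial_e\tilde g$ is bounded below. By the chain rule, two derivatives of $M$ in $\tilde\theta$ involve at most three derivatives of $\tilde g$ or of the directions, and two derivatives of $f$. For the mean, two derivatives of $\Psi$ in $\tilde\theta$ and four in $d$ involve at most six and two, respectively. For the responder rate,
\[
 \Psi=\int_{\cC_2}\int_0^{\tilde g(c,\,\tilde u(c-\tilde a_2+\tilde a,\,y))}f_2(c,x)\,dx\,dc,
\]
which has two bounded derivatives by the implicit function theorem. Thus the first and second derivatives are bounded by a multiple of $\max_k\|f_k\|_{C^2}$, as multilinear maps into $\cL$, $H^4(\cD)$ and $\R$, respectively.

Give operators into $\cE$ the Hilbert--Schmidt norm, and recall that the embedding $H^4(\cD)\subset H^3(\cD)$ is Hilbert--Schmidt. Since $M$ and $\Psi$ are linear in $f$, with probability tending to one we have
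\begin{equation}
\begin{split}
 \|\hat A-A\|_{\rm op}+\|\hat\ell-\ell\|&\lesssim\delta,\\
 \|M(\hat\theta,f)-A(\hat\theta-\theta)\|+\|\Psi(\hat\theta,f)-\psi-\ell(\hat\theta-\theta)\|&\lesssim\delta^2.
\end{split}\label{taylor}
\end{equation}

{\bf Lemma 3:} Suppose that there are $W_n:\cL\to\cE$ and $L_n\ge1$ with $\|W_n\|\le L_n$ and $\|W_nA-\ell\|\le n^{-1/4}L_n$. Then $\|\hat\psi-\psi\|_{\cE}=O_P(L_nn^{-1/2})$. If $\ell=WA$ for a Hilbert--Schmidt $W$, then $\sqrt n(\hat\psi-\psi)$ has a centered Gaussian limit in $\cE$, and the covariance estimate of Proposition 1 is consistent.

{\it Proof.} The operator $\hat W$ minimizes $\|W\hat A-\hat\ell\|^2+n^{-1/2}\|W\|^2$. Comparing it with $W_n$, and using \eqref{taylor} and Lemma 2, we get
\[
 \|\hat W\|\lesssim L_n,\qquad \|\hat WA-\ell\|\lesssim n^{-1/4}L_n
\]
with probability tending to one. Given the first half and all doses, the estimate in Step 4 has mean $\Psi(\hat\theta,f)-\hat WM(\hat\theta,f)$. Its bias is therefore
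\[
 (\ell-\hat WA)(\hat\theta-\theta)+O_P(L_n\delta^2)=o_P(L_nn^{-1/2}).
\]
The Hilbert--Schmidt norm of $\hat W$ is the $L^2$ norm of its kernels, and the densities \eqref{omk} are bounded. Hence the conditional variance is $O_P(L_n^2/n)$, which proves the first claim.

For the second claim, let $W$ be the solution of $\ell=WA$ of least norm. The same comparison gives $\|\hat W\|^2\le\|W\|^2+o_P(1)$ and $\|\hat WA-\ell\|=o_P(1)$. Along any subsequence on which these hold almost surely, every weak limit point of $\hat W$ solves the equation and has norm at most $\|W\|$, so it equals $W$. The norms converge as well, and thus $\|\hat W-W\|=o_P(1)$.

Define $\varphi_i$ as $\hat\varphi_i$, with $(\theta,W)$ in place of $(\hat\theta,\hat W)$. The maps $(c,x)\mapsto(c-\hat a_k,\hat u(c,x))$ converge uniformly on $\cC\times[0,1]$, and their Jacobians are bounded above and below. Approximate each $W_k$ in $L^2$ by continuous functions vanishing for $v\notin I$, and note that $Y(d)$ has no atoms. It follows that the conditional mean of $\|\hat\varphi_i-\varphi_i\|^2$ is $o_P(1)$. Chebyshev's inequality, applied to each half, gives
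\[
 \sqrt n(\hat\psi-\psi)=n^{-1/2}\sum_{k}\rho_k^{-1}\sum_{i:D_i=d_k}\{\varphi_i-E(\varphi_i|D_i)\}+o_P(1).
\]
The central limit theorem in the Hilbert space $\cE$ gives the limit. The mean square convergence of $\hat\varphi_i$ and the law of large numbers give consistency of the covariance estimate. \hfill$\square$

\subsection{Upper bounds in Propositions 1 and 2 \label{sweights}}
We bound $\ell\xi$ in terms of $A\xi$. For any $\tilde\theta$, $\int_0^1\omega_k\,de=p(v+\tilde a_k-a_k)$, so $\int_0^1(A\xi)_k\,de=\dot a_kp'(v)$. As $p$ is nonconstant on $I$, the rank condition gives $|\dot\gamma|\lesssim\|A\xi\|$. Both $\ell(\dot\gamma,0)$ and $A(\dot\gamma,0)$ are $O(|\dot\gamma|)$. It is therefore enough to treat $\xi=(0,\dot g)$.

Put $t=\dot g/\partial_eg$. Identity \eqref{cdf} holds for every candidate $\tilde g$, and differentiating it gives
\[
 (A\xi)_k(v,e)=\partial_e\big[\omega(v,e)\{t(v+a_k,e)-t(v,e)\}\big].
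\]
The expression in square brackets vanishes at $e=0$, and $\omega$ is smooth and bounded below on $I\times[0,1]$. Regard $t$ as a function of $c$ with values in $H^1[0,1]$. Then $N\lesssim\|A\xi\|$ in Lemma 1, and so
\begin{equation}
 \int_{I+[0,1]}\|t-\bar t\|_{H^1}^2dc+\sum_j\Delta_j^2\|t_j\|_{H^1}^2\lesssim\|A\xi\|^2. \label{key}
\end{equation}

{\it The mean.} Let $q(v,e)=\omega(v,e)\,\partial_eg(v+a,e)$. Differentiating $\Psi$ and integrating by parts in $e$, we get
\[
 (\ell\xi)(d)=\iint G_d(c,e)\,t(c,e)\,dc\,de,\qquad G_d(c,e)=q(c-a,e)-q(c-a_2,e).
\]
For $0\le m\le4$, the kernel $\partial_d^mG_d$ is supported in $c\in I+[0,1]$, is bounded in $C^{s-4}$, and has integral zero in $c$ for each $e$. Its integral against $z_j(c)$ thus vanishes for $j=0$ and is $O(|j|^{4-s})$ otherwise. Write $t=(t-\bar t)+\bar t$. By \eqref{key}, \eqref{dioph} and the Cauchy--Schwarz inequality,
\[
 \|\ell\xi\|_{H^4(\cD)}\lesssim\|A\xi\|\Big(1+\sum_{j\ge1}j^{8-2s}\Delta_j^{-2}\Big)^{1/2}\lesssim\|A\xi\|.
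\]
Hence $A\xi\mapsto\ell\xi$ extends to a bounded operator $W:\cL\to H^4(\cD)$, which is Hilbert--Schmidt into $H^3(\cD)$. Lemma 3 and the embedding $H^3(\cD)\subset C^2(\cD)$ prove part 1 of Proposition 1.

For part 2, uniform convergence gives $\hat d\to d^*$ in probability. The result follows by expanding $0=\hat\mu'(\hat d)$ about $d^*$ and using the uniform convergence of $\hat\mu''$.

{\it The responder rate.} Let $e_y(v)=u(v+a,y)$, which is strictly monotone on $[v_-,v_+]$. Now
\[
 \ell\xi=\int\omega(v,e_y(v))\,\{t(v+a_2,e_y(v))-t(v+a,e_y(v))\}\,dv .
\]
The $H^1[0,1]$ norm dominates the supremum norm, so by \eqref{key} replacing $t$ with $\bar t$ costs $O(\|A\xi\|)$. After this replacement, the expression equals
\[
 \sum_{j\ne0}\{z_j(a_2)-z_j(a)\}\int\omega(v,e_y(v))\,t_j(e_y(v))\,z_j(v)\,dv .
\]
By monotonicity, the total variation of $t_j\circ e_y$ is at most $\|t_j\|_{H^1}$. One integration by parts therefore bounds the integral by a multiple of $\|t_j\|_{H^1}/|j|$. The factor in braces has modulus at most $2\pi(\Delta_j+\di{ja})$. For $|j|\le J$ we use the Cauchy--Schwarz inequality and \eqref{key}. For $|j|>J$ we use $\|t_j\|_{H^1}\lesssim\|\xi\|_{\cH}/|j|$. This gives
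\begin{equation}
 |\ell\xi|\lesssim(1+\Sigma_J(a))^{1/2}\|A\xi\|+J^{-1}\|\xi\|_{\cH}. \label{resp}
\end{equation}

If $\Sigma_\infty(a)<\infty$, let $J\to\infty$. Then $\ell=WA$ for a bounded functional $W$, and Lemma 3 proves part 1 of Proposition 2.

In general, take $J=\lceil n^{1/4}\rceil$. By \eqref{resp}, the functional $(A\xi,n^{-1/4}\xi)\mapsto\ell\xi$ on a subspace of $\cL\times\cH$ has norm at most $L_n\asymp(1+\Sigma_J(a))^{1/2}$. Extend it to the whole space with the same norm. Its first component $W_n$ meets the conditions of Lemma 3, so
\begin{equation}
 \hat F(d)-F(d)=O_P\big(\{(1+\Sigma_{\lceil n^{1/4}\rceil}(a))/n\}^{1/2}\big). \label{upper}
\end{equation}

\subsection{Lower bounds in Propositions 1 and 2}
Let $t(c,e)$ be of class $C^{s+1}$, 1-periodic in $c$ and zero near $e=0,1$. Suppose that $\|t\|_*:=\sup|t|+\sup|\partial_et|\le1/2$. Then $T_c(e)=e+t(c,e)$ is a diffeomorphism of $[0,1]$. Define a second model by
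\[
 \tilde g(c,e)=g(c,T_c(e)),\qquad \tilde\epsilon=T_V^{-1}(\epsilon),
\]
so that $\tilde\phi(e|v)=\phi(T_v(e)|v)T_v'(e)$. This model lies in any given neighborhood once $\|t\|_{C^{s+1}}$ is small.

In group $k$, transform the data to $(C-a_k,u(C,Y))$, using the original $u$. Under the second model this pair has density $\omega(v,\Gamma(e))\Gamma'(e)$, where $\Gamma=T_v\circ T_{v+a_k}^{-1}$. We have the exact identity
\[
 \Gamma-{\rm id}=(T_v-T_{v+a_k})\circ T_{v+a_k}^{-1}.
\]
Since $\phi$ is Lipschitz and bounded below on the support, the chi-square divergence $X$ between the two laws of one observation satisfies
\begin{equation}
 X\lesssim\sum_k\int_0^1\|t(v+a_k,\cdot)-t(v,\cdot)\|_{H^1}^2dv. \label{chi}
\end{equation}
If $nX\le\log2$, the two laws of the sample are within total variation distance $1/2$. Any estimator then errs by at least half the gap between the two targets, with probability at least $1/4$ under one of the models.

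As $\tilde Y(d)=g(V+a,T_{V+a}\circ T_V^{-1}(\epsilon))$, Taylor expansion gives the gaps:
\begin{align}
 \tilde\mu(d)-\mu(d)&=\iint q(v,e)\{t(v+a,e)-t(v,e)\}\,dv\,de+O(\|t\|_*^2), \label{gapm}\\
 \tilde F(d)-F(d)&=\int\omega(v,e_y)\{t(v,e_y)-t(v+a,e_y)\}\,dv+O(\|t\|_*^2), \label{gapf}
\end{align}
where $q$ and $e_y=e_y(v)$ are as in Section \ref{sweights}.

{\it The mean.} Suppose that the design is not Diophantine, and fix a positive integer $m$. There are infinitely many $j\ge1$ with $\Delta_j\le j^{-m}$. For large such $j$, choose $d\in\cD$ with $\di{ja}=1/2$. Take
\[
 t(c,e)=j^{-s-2}\zeta(e)\cos(2\pi jc),
\]
where $\zeta\ge0$ is smooth, nonzero and supported inside $(0,1)$. Then $\|t\|_{C^{s+1}}\to0$, and \eqref{gapm} becomes
\[
 -2j^{-s-2}\int p(v)G(v)\cos(2\pi jv)\,dv+O(j^{-2s-4}).
\]
Here $G(v)=\int\phi(e|v)\,\partial_eg(v+a,e)\zeta(e)\,de$ is bounded below on $[v_-,v_+]$, uniformly in $a$.

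Let $p_j$ be the density proportional to $p(v)\{1+j^{-s-1}\cos(2\pi jv)\}$, which tends to $p$ in $C^s$. Since $\int pG\cos^2(2\pi jv)\,dv\gtrsim1$, the last displayed integral has modulus $\gtrsim j^{-s-1}$ for at least one of $p$ and $p_j$. Use that density in both models. The gap is then $\gtrsim j^{-2s-3}$, while \eqref{chi} gives $X=o(1)\Delta_j^2$.

Taking $n=j^{2m}$ gives a lower bound of order $n^{-(2s+3)/(2m)}$ along a subsequence. As $m$ is arbitrary, no polynomial rate is attainable. For a lattice design we can take $\Delta_j=0$, and then $X=0$. This proves part 3 of Proposition 1.

{\it The responder rate.} Let $v_y$ be the inverse of $e_y$, which is of class $C^{s+1}$. Take $\zeta\ge0$ smooth, nonzero and supported inside $e_y((v_-,v_+))$, and put
\[
 t(c,e)=\kappa\,\zeta(e)\,{\rm Re}\sum_{j=1}^J\beta_j\,z_j(c-v_y(e)).
\]
By \eqref{gapf}, \eqref{chi} and Parseval's identity,
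\[
 \tilde F(d)-F(d)=\kappa c_1{\rm Re}\sum_{j\le J}\beta_j(1-z_j(a))+O(\|t\|_*^2),\qquad X\lesssim\kappa^2\sum_{j\le J}|\beta_j|^2j^2\Delta_j^2,
\]
where $c_1=\int\omega(v,e_y(v))\zeta(e_y(v))\,dv>0$.

If $\Delta_j=0<\di{ja}$ for some $j$, that single term with small $\kappa$ shows that $F(d)$ is not identified. Otherwise, omit the terms with $\Delta_j=0$ and choose
\[
 \beta_j=\frac{1-z_j(-a)}{j^2\Delta_j^2\,\Sigma_J(a)^{1/2}},\qquad \kappa=c_2n^{-1/2}.
\]
Here $\Sigma_J(a)\ge\Sigma_1(a)>0$. We have $\sum|\beta_j|^2j^2\Delta_j^2\le4\pi^2$, so $nX\le\log2$ for a small $c_2$ that does not depend on $J$. For fixed $J$ and large $n$, we obtain a lower bound of order
\begin{equation}
 \{\Sigma_J(a)/n\}^{1/2}, \label{lower}
\end{equation}
with a constant free of $J$. Letting $J\to\infty$ proves part 2 of Proposition 2.

For a Diophantine design, $|\beta_j|\lesssim j^{\tau-1}$, so $\|t\|_{C^{s+1}}\lesssim n^{-1/2}J^{s+\tau+1}$. With $J=\lfloor n^{1/(10(s+\tau+1))}\rfloor$, this is $O(n^{-2/5})$, and the remainder in the gap is $O(n^{-4/5})$. Thus \eqref{lower} also holds for this growing $J$.

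\subsection{The series in Proposition 2}
Suppose that \eqref{dioph} holds with $\tau\le1$. Increasing $\tau$ if necessary, assume $\tau>1/2$. Since $\Delta_{j-j'}\le\Delta_j+\Delta_{j'}$, the integers $j\ge0$ with $\Delta_j\le x$ are separated by gaps $\gtrsim x^{-1/\tau}$. Zero is one of them, so the number in $[1,J]$ is $\lesssim Jx^{1/\tau}$. Summing over dyadic $x\gtrsim J^{-\tau}$ gives
\[
 \sum_{j\le J}\Delta_j^{-2}\lesssim J\sum_xx^{1/\tau-2}\lesssim J^{2\tau}.
\]
Now sum over dyadic blocks of $j$. Uniformly in $a$, $\Sigma_J(a)$ is bounded if $\tau<1$ and is $O(\log J)$ if $\tau=1$.

For a lattice design, $\Sigma_\infty(a)=\infty$ at every irrational $a$. The only other case with $K\le3$ has $K=3$ and $a_2$ irrational. Let $j_1<j_2<\cdots$ be the denominators of the continued fraction convergents of $a_2$. They satisfy $j_m\Delta_{j_m}\le1$, so
\[
 \Sigma_J(a)\ge\sum_{m:j_m\le J}\di{j_ma}^2.
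\]
For any sequence of distinct integers $j_m$, the sequence $j_ma$ is uniformly distributed modulo 1 for almost every $a$ \citep[Chapter 1, Theorem 4.1]{kn}. For these $a$, the right side is asymptotic to $\#\{m:j_m\le J\}/12$, which diverges. This proves part 3.

If $\tau=1$, then $1/j_m\lesssim\Delta_{j_m}\le1/j_{m+1}$, so the count is $\gtrsim\log J$. Hence $\Sigma_J(a)\asymp\log J$ for almost every $a$. Part 4 follows from \eqref{upper} and from \eqref{lower} with growing $J$.

\subsection{Proof of Proposition 3}
For normal $V$, we have $P_0=0$ and $|P_j|\le2\exp(-2\pi^2\sigma^2j^2)$. The nonzero $\Delta_j$ are bounded below by a multiple of a power of $|j|$. Hence the Fourier series in \eqref{weights} converge, together with all their derivatives in $v,\nu,\sigma$.

Since $\int\chi(v)z_j(v)\,dv=1\{j=0\}$, the definitions give $\int R(c)z_j(-c)\,dc=0$ for every $j$. Thus $\sum_mR(v+m)=0$, and $w_K$ has the second expression $w_K(v)=-\sum_{m\le0}R(v+m)$. Use the first expression for $v\ge\nu$ and the second for $v<\nu$, together with
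\[
 p(v+x)/p(v)=\exp\{-x(v-\nu)/\sigma^2-x^2/(2\sigma^2)\}.
\]
This shows that each $w_k/p$, and its first two derivatives in $(v,\nu,\sigma)$, are bounded by $\exp\{L(1+|v|)\}$ for some $L$, locally uniformly in the parameters.

As $w_K(c-1)-w_K(c)=R(c)$, we have $\sum_kw_k=p$ and $\sum_kw_k(c-a_k)=p(c-a)-Q(c)$. By \eqref{add},
\[
 \sum_kE\{Yw_k(V)/p(V)\,|\,D=d_k\}=\mu(d)+\beta,\qquad \beta=-\int g_1(c)Q(c)\,dc .
\]
For a Diophantine design $Q=0$. In general $\int|Q|\le\sum_{j:\Delta_j=0}|P_j|$, which gives \eqref{bias}.

In the power model the normalized $a_k$ and $a$ are known. Only the unit of $C$, $\nu$ and $\sigma$ are estimated, and their estimates are smooth functions of sample moments. The exponential envelope above is square integrable under the normal law. A Taylor expansion in these three parameters and the multivariate central limit theorem complete the proof.

\end{document}
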